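# THE PRICE OF SPENDING A SHARED CORRUPTION BUDGET ON ERASURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit record gives a definite report when the worlds within a corruption budget $b$ exist and share one label. If missing and incorrect fields draw on the same budget, a record with $b$ missing fields tolerates no errors. We ask how many extra edits it costs to insist on such a *saturated* record. With unit charges and all fields editable, the worst-case price is $b$ for a prescribed label and $b-1$ for resolving an ambiguous record to either label. For radii above $b$, it falls to $\max\{b-2,0\}$ when the ambiguous record is itself a world, and to zero when every binary word is a world. For every fixed $b\ge1$, these four prices are exactly the best additive errors achievable in polynomial time on ordered branching programs, unless $\mathrm P=\mathrm{NP}$. For a prescribed label we determine the whole tradeoff. At width $w$, with at most $t\le b$ protected fields, additive error $j\le b$ takes time $(h+1)^w$ up to polynomial factors, where $h=\max\{b-j,t\}$. Under the Strong Exponential Time Hypothesis this base is optimal whenever $h\ge1$.

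## 1 INTRODUCTION

A damaged record may be compatible with several worlds, and an audit reports the labels of all of them. Anonymous (2027) measure the robustness of such a report by the fewest field edits that change it. In their model, a missing field and an incorrect field each use one unit of a filtering budget $b$. Given a branching program of width $w$ for the worlds and labels, their algorithm takes time $O(rw(b+2)^w)$ on $r$ fields when the number of edits is unrestricted. This is exponential in the width even at $b=1$.

The shared budget suggests a way around the exponential. Once $b$ fields are missing, no recorded value may be wrong, and only $2^b$ words remain to be examined. We call such a record *saturated*. For fixed $b$, the cheapest saturated record with a definite report can be found in polynomial time at any width. It need not be the cheapest definite record. Take worlds $000$ and $111$ with different labels, initial record $000$, and $b=1$. The record $110$ reverses the report with two edits, whereas a saturated reversal needs three.

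We therefore ask: **what does saturation cost, and can any efficient algorithm pay less?**

The cost depends on the query (Table 1), and no polynomial-time algorithm has a better additive guarantee unless $\mathrm P=\mathrm{NP}$. At $b=1$, for example, the cheaper of the two ways to resolve an ambiguous report can be found in polynomial time, although the cost of a specified one is NP-hard to compute. If the initial record is itself a world, exact resolution remains polynomial at $b=2$ and becomes NP-hard at $b=3$.

Table 1: Fixed $b\ge1$, unit charges, all fields editable. The price $\pi$ is the worst-case extra cost of saturation at radii above $b$. The last column assumes $\mathrm P\ne\mathrm{NP}$.

| Class | Target | Assumption | Price $\pi$ | Exact radius in polynomial time |
|---|---|---|---|---|
| (a) | Prescribed label | None | $b$ | For no $b$ |
| (b) | Either label | Initial record is ambiguous | $b-1$ | Iff $b=1$ |
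| (c) | Either label | Initial record is ambiguous and is a world | $\max\{b-2,0\}$ | Iff $b\le2$ |
| (d) | Prescribed label | Every binary word is a world | $0$ | For all $b$ |

For a prescribed label, saturation is optimal one erasure at a time. Each extra edit allowed to the algorithm lowers the base of the exponential by one, until the protected fields impose a floor. We prove a matching conditional lower bound at every point of this tradeoff. Its main ingredient is a reduction that keeps the full base while creating an arbitrarily large constant gap in Hamming distance.

## 2 RELATED WORK

**Record edits.** The model and the distance-profile recurrence are due to Anonymous (2027). Their normal form (Theorem 2) rewrites an edit around one surviving world. Our bounds for classes (a) and (d) use the same kind of local substitution. Classes (b) and (c) need an argument that may change both the survivor and its label. Their W[1]-hardness result (Theorem 3) concerns explicit tables and a growing budget. We fix the budget and study their branching-program representation, for which they give an upper bound (Theorem 4).

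**Explanations on decision diagrams.** Ordyniak et al. (2024) classify abductive and contrastive explanation problems for ordered binary decision diagrams. When every word is a world, a saturated definite record is a global abductive explanation with $r-b$ literals. Shi et al. (2020) compute the most robust inputs of a compiled classifier by repeated conjunction, which may take exponential time. Neither setting lets an erasure consume the tolerance for errors.

**Neighborhoods of automata.** Determinizing the radius-$b$ neighborhood of a $w$-state nondeterministic automaton can require on the order of $(b+2)^w$ states (Ng et al., 2015). A deterministic automaton has only one state at distance zero, a fact behind the radius-one bound of Povarov (2007). Our state count extends this observation to records with erasures. Bounds on automaton size do not themselves give lower bounds on optimization time.

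**Tight lower bounds.** We start from the constraint problems of Lampis (2020) and use the repetition argument of Lokshtanov et al. (2018), in which values that can only decrease must eventually stabilize. Our bound on the polynomial degree adapts the standard encoding of satisfiability as automata intersection (Wehar, 2016; see also Fernau & Krebs, 2017; Lampis, 2025). These results concern exact decision problems. The additional step here is the gap construction of Appendix C, which gives the optimal base for each additive error.

## 3 RECORD MODEL AND SATURATION QUERIES

Worlds form a set $\mathcal H\subseteq\{0,1\}^r$ with labels $y:\mathcal H\to\{0,1\}$. A record is a word $o\in\{\mathtt M,0,1\}^r$, where $\mathtt M$ marks a missing field. The other fields are *recorded*. For any two such words put

$$\Delta(u,o)=\{i:u_i\ne o_i\},\qquad d(u,o)=|\Delta(u,o)|.$$

For an integer budget $1\le b\le r$, the compatible worlds and the report are

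$$\Omega_b(o)=\{u\in\mathcal H:d(u,o)\le b\},\qquad G_b(o)=\{y(u):u\in\Omega_b(o)\}.$$

A record is *definite* if its report is a singleton and *ambiguous* if its report is $\{0,1\}$. A compatible world of a definite record is a *survivor*.

Let $m(o)$ count the missing fields, and let $o^D$ be $o$ with the fields in $D$ erased. Every binary word $u$ satisfies

$$d(u,o^D)=|\Delta(u,o)\cup D|,\qquad\text{so}\qquad\Omega_b(o^D)\subseteq\Omega_b(o).\tag{1}$$

A record is *saturated* if $m(o)=b$. Its compatible worlds are then exactly the worlds that match all its recorded fields.

**Radii.** An instance has a center $o_0$ with a nonempty report and a set $P$ of protected fields. A record is *permitted* if it agrees with $o_0$ on $P$, and its cost is $d(o_0,o)$. Let $\rho_\ell$ be the least cost of a permitted record with report $\{\ell\}$. Let $\sigma_\ell$ be the same minimum over saturated records. Empty minima are $\infty$. At an ambiguous center put

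$$\rho^*=\min\{\rho_0,\rho_1\},\qquad\sigma^*=\min\{\sigma_0,\sigma_1\}.$$

We do not cap the number of edits. The capped radii of Anonymous (2027) result from replacing values above the cap by $\infty$. An algorithm has *additive error $j$* if it returns a permitted successful record costing at most $j$ more than the radius, or correctly reports that the radius is infinite.

**Representation and hypotheses.** The input is a *joint program*: a complete deterministic layered branching program that reads the fields in order and outputs $y(u)$ on $\mathcal H$ and $\bot$ elsewhere. Its width $w$ is the largest layer size. In running times, $b$ is a constant.

The Exponential Time Hypothesis (ETH) excludes time $2^{o(n)}$ for 3-SAT on $n$ variables. The Strong Exponential Time Hypothesis (SETH) says that for every $\varepsilon>0$, some $k$-SAT has no $O((2-\varepsilon)^n)$ algorithm (Impagliazzo & Paturi, 2001).

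## 4 SATURATED EDITS AND THEIR COMPUTATIONAL LIMITS

We first bound the price of saturation. We then measure the time saved by each erasure, and finally show that the prices are approximation thresholds.

### 4.1 THE PRICE OF SATURATION

**Theorem 1 (Saturation prices).** *Suppose $P=\varnothing$.*

*(a) For each label, $\sigma_\ell\le\rho_\ell+b$.*

*(b) If $o_0$ is ambiguous, then $\sigma^*\le\rho^*+b-1$.*

*(c) If $o_0$ is ambiguous, $o_0\in\mathcal H$ and $\rho^*\ge2$, then $\sigma^*\le\rho^*+\max\{b-2,0\}$.*

*(d) If $\mathcal H=\{0,1\}^r$ and $\rho_\ell\ge b$, then $\sigma_\ell=\rho_\ell$.*

*For every $b\ge1$, each positive additive term is attained at a finite radius above $b$.*

**Why either label is cheaper.** Suppose the center is a world and an optimal record $o$ has at most one missing field. Among the worlds that differ from $o$ only on edited fields, take a closest one, $u$. If $u$ is compatible with $o$, its mismatches can be erased for free, because those fields were already edited. Otherwise $u$ has at least $b$ recorded mismatches. Writing $u$ and erasing $b$ of these fields isolates $u$, since any other compatible world would be closer to $o$. At radii of at least $b$, saturation can therefore cost extra only when $o$ already has two missing fields. Appendix A gives the full argument.

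### 4.2 WHAT EACH ERASURE SAVES

**Theorem 2 (Time–error tradeoff).** *Fix integers $b\ge1$ and $0\le j,t\le b$, and put $h=\max\{b-j,t\}$. Consider computing $\rho_\ell$ with additive error $j$ on instances with at most $t$ protected fields.*

*(i) If $h\ge1$, this takes time $O\big(r\,w^{1+2^{b-h}}(h+1)^w\big)$. Under SETH, there is no $\varepsilon>0$ for which time $(h+1-\varepsilon)^w(rw)^{O(1)}$ suffices, even when the center is ambiguous and is a world.*

*(ii) If $h=0$, this takes time $O(r\,w^{2^b})$. Under SETH, there is no $\varepsilon>0$ for which time $w^{2^b-\varepsilon}r^{O(1)}$ suffices.*

At $j=0$ the base is $b+1$ for any protected set, improving the earlier $b+2$. Running the algorithm for both labels gives the same upper bounds for $\rho^*$.

**Why the lower bound needs a gap.** A record with $m$ missing fields tolerates $b-m$ errors. Each program node can then store one of $b-m+1$ positive distance values, which explains the upper bound. To defeat additive error $j$, a reduction must separate records at distance above $b$ from the opposite label from records at distance at most $b-j$. Spacing the stored values $j+1$ apart would create this gap, but would leave only about $(b+1)/(j+1)$ values per node.

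We instead run a separate consistency test for every assignment of the stored values to the rungs of a ladder. Whichever rungs are currently reachable with few errors, one test is tuned to them. An inconsistency in that test makes a higher rung reachable with no additional error. On unsatisfiable instances, these gains accumulate until the top is reached (Appendix C).

**Corollary 1 (Checking a protection).** *Fix $b\ge1$ and allow any number of edits. Deciding whether $P$ makes the report $\{1\}$ unreachable takes polynomial time for $P=\varnothing$ and is coNP-complete for $|P|=1$. For $|P|=t$ with $1\le t\le b$, the optimal base in the width is $t+1$ under SETH.*

### 4.3 THE PRICES ARE APPROXIMATION THRESHOLDS

**Theorem 3 (Exact additive thresholds).** *Fix $b\ge1$, let $P=\varnothing$, and take a class of Table 1 with its price $\pi$. Additive error $\pi$ is achievable in time $O(r^{b+1}w+r\,w^{2^b})$. Every integer additive error $0\le j<\pi$ is NP-hard to achieve and, under ETH, cannot be achieved in time $2^{o(w)}r^{O(1)}$.*

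Classes (b) and (c) need their own reductions, because a cheap definite report of *either* label would solve the instance. We label a large set of worlds by parity, which keeps nearby records ambiguous, and cut small holes in that set. A hole gives a cheap definite report only if it is far from the language constructed in Appendix C. Appendix D gives both reductions.

Class (d) locates the source of the difficulty. When every word is a world, any record with at most $b$ missing fields has a compatible world. At a fixed budget, the hardness above therefore comes from having to keep a survivor inside a restricted domain.

## 5 CONCLUSION

At a fixed shared budget and with all fields editable, saturation gives the best polynomial-time additive guarantee for each of the four query classes, unless $\mathrm P=\mathrm{NP}$. For a prescribed label, partial saturation also gives the optimal exponential base under SETH. We have not determined the optimal base for $\rho^*$ below its threshold, where our lower bound excludes only subexponential dependence on width. The thresholds for $\rho^*$ with protected fields also remain open.

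## REPRODUCIBILITY

All results are proved in Appendices A–D, and none relies on computation. Apart from the NP-hardness of 3-SAT, the only external theorem used is stated at the start of Appendix C.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked.

## A SATURATION PROOFS

**Lemma 1 (One more erasure).** *If $o$ is definite and $m(o)+|P|<b$, then some recorded unprotected field can be erased without changing the report.*

*Proof.* By (1), it suffices to keep one survivor $v$. If $v$ disagrees with a recorded unprotected field, erase that field. The distance to $v$ is unchanged. Otherwise $d(v,o)\le m(o)+|P|<b$, and any recorded unprotected field may be erased. Such a field exists because $m(o)+|P|<r$. □

**Lemma 2 (Saturation within a set of fields).** *Let $o$ be definite with $m(o)\le1$. Let $T$ be a set of at least $b$ fields such that some world agrees with $o$ outside $T$. Then some saturated definite record agrees with $o$ outside $T$. Its label may differ from that of $o$.*

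*Proof.* Among the worlds $u$ with $\Delta(u,o)\subseteq T$, choose one minimizing $d(u,o)$.

If $d(u,o)\le b$, choose $D$ with $\Delta(u,o)\subseteq D\subseteq T$ and $|D|=b$. Any missing field of $o$ lies in $D$, so $o^D$ is saturated. By (1), $u\in\Omega_b(o^D)\subseteq\Omega_b(o)$, so $o^D$ is definite.

Otherwise $\Delta(u,o)$ contains a set $D$ of $b$ fields recorded in $o$. The record $u^D$ is saturated and agrees with $o$ outside $T$. Any compatible world other than $u$ arises from $u$ by flipping a nonempty subset of $D$. That world would be closer to $o$, contrary to the choice of $u$. Hence $\Omega_b(u^D)=\{u\}$. □

*Proof of the bounds in Theorem 1.* Assume the relevant radius is finite. Let $o$ be optimal and put $S=\Delta(o_0,o)$. Since its report is nonempty, $m(o)\le b$. Repeated use of Lemma 1 saturates $o$ at extra cost at most $b-m(o)$. This proves (a).

For (b) we may thus assume $m(o)=0$. Ambiguity of the center gives $|S|\ge1$. Let $u$ be a world closest to $o_0$, and put $D=\Delta(u,o_0)$, so $|D|\le b$. There are two cases.

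- Suppose $|S\cup D|\le|S|+b-1$. Let $T$ be $S\cup D$, enlarged to $b$ fields if necessary. Then $|T|\le|S|+b-1$, and $u$, $o_0$ and $o$ agree outside $T$. Lemma 2 gives a saturated definite record of cost at most $|T|$.
- Otherwise $|D|=b$ and $D\cap S=\varnothing$. A missing field of $o_0$ would lie in both sets, so $o_0$ has none. Any world other than $u$ compatible with $o_0^D$ would be closer to $o_0$. Hence $o_0^D$ is saturated and definite, at cost $b\le|S|+b-1$.

For (c), Lemma 1 handles $m(o)\ge2$. If $m(o)\le1$, apply Lemma 2 with the world $o_0$ and a set $T\supseteq S$ of size $\max\{|S|,b\}$. Since $|S|\ge2$, this size is at most $|S|+\max\{b-2,0\}$.

For (d), the set $S$ contains at least $b-m(o)$ fields recorded in $o$. Erase exactly $b-m(o)$ of them. The cost does not increase. Every completion of the new record is a world, so the report stays nonempty, and by (1) it is still $\{\ell\}$. □

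Attainment is proved in Appendix D.5.

## B ALGORITHMS ON A JOINT PROGRAM

Fix $m\in\{0,\dots,b\}$ and put $e=b-m$. We find the cheapest permitted record with report $\{\ell\}$ and exactly $m$ missing fields. The recurrence is that of Anonymous (2027), with missing fields counted separately.

For a record prefix and a node $q$ in the corresponding layer, let $p(q)$ be the least number of *recorded* symbols contradicted by a binary prefix reaching $q$. Cap this value at $e+1$, which is also the value of an unreachable node. Appending a symbol $s$ gives

$$p'(q')=\min\Big\{e+1,\ \min_{q\xrightarrow{x}q'}\big(p(q)+\mathbf 1[s=1-x]\big)\Big\}.$$

A state consists of $p$ and the number of missing symbols so far, which may not exceed $m$. At a protected field, only the center's symbol is appended. Prefixes in the same state behave identically under every continuation, so we retain a cheapest one.

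At the last layer we require exactly $m$ missing symbols. A label is then reported if and only if some terminal with that label has $p(q)\le e$. Stored predecessors recover an optimal record.

**Counting states.** The nodes with $p(q)=0$ are those reached by filling the missing symbols of the prefix. By determinism, there are between $1$ and $2^m$ of them. Every other entry lies in $\{1,\dots,e+1\}$. A layer therefore has $O(w^{2^m}(e+1)^w)$ states, and each transition takes $O(w)$ operations.

When $e=0$, store only the sorted list of zero nodes. Transitions then take constant time with a directly addressed table, for a total of $O(rw^{2^b})$.

*Proof of the upper bounds in Theorem 2.* Run the recurrence for $m=b-h,\dots,b$ and return the cheapest result. Since $b-h\le b-t$, Lemma 1 turns an optimal record into one with at least $b-h$ missing fields. The extra cost is at most $b-h\le j$. When $j=0$, no erasure is needed and $P$ may be arbitrary. For $h\ge1$, the run with $m=b-h$ dominates the time, because the other runs have smaller bases. □

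*Proof of the upper bound in Theorem 3.* Test the $O(r^b)$ records of cost at most $b$, each by an $O(rw)$ shortest-path computation. If one succeeds, return a cheapest one. Otherwise the radius exceeds $b$, so Theorem 1 applies, and the run with $m=b$ has additive error at most $\pi$. □

## C A DISTANCE GAP THAT PRESERVES THE BASE

A constraint instance of arity $k$ lists the allowed tuples of each constraint. We use the following result.

**Theorem (Lampis, 2020, Theorem 2).** *Assume SETH. For every $B\ge2$ and $\varepsilon>0$, there is a $k$ such that satisfiability of arity-$k$ instances with $n$ variables over a domain of size $B$ cannot be decided in time $(B-\varepsilon)^n$ times a polynomial.*

We may assume that there is at least one constraint, and that each has exactly $k$ distinct variables and at least one allowed tuple. Write $|x|$ for the weight of a binary word, that is, its number of ones.

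**Lemma 3 (Gap construction).** *Fix integers $k\ge1$ and $1\le h<L$. Let $\varphi$ be an arity-$k$ instance with $n$ variables over $\{0,\dots,h\}$. In polynomial time one can construct integers $N$ and $K\ge2L+1$, and programs for sets $\mathcal C,\mathcal Z\subseteq\{0,1\}^N$, with these properties.*

1. *Words of $\mathcal C$ have weight $K$ and pairwise distance at least $4L+2$. Each word of $\mathcal Z$ has weight at least two, and has a one in a field where every word of $\mathcal C$ has a zero.*
2. *Membership in $\mathcal C$ has a program of constant width. A single program of width $n+O(1)$ decides both memberships and computes $\min\{|x|,2\}$.*
3. *If $\varphi$ is satisfiable, then $d(c,\mathcal Z)\ge L$ for some $c\in\mathcal C$.*
4. *If $\varphi$ is unsatisfiable, then $d(x,\mathcal Z)\le h$ for every $x$ obtained from a word of $\mathcal C$ by changing at most $L$ ones to zeros.*

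*Proof.* **The machine.** Its states are *rungs* $A_0,\dots,A_L$, *cells* $V_1,\dots,V_n$, a transit state and an absorbing dead state. It starts in $A_0$. The set $\mathcal Z$ consists of the words on which it ends in $A_L$.

A *link* $q\to q'$ occupies $L+1$ consecutive fields. A run that begins the link in state $q$ and reads a one in its first field enters transit. That run finishes the link in $q'$ if the other $L$ bits are all ones, and dies otherwise. Every other run keeps its state throughout the link. A *reset* is a single field that kills the runs in cells and leaves all other runs unchanged.

**The layout.** For a map $\theta:\{0,\dots,h\}\to\{0,\dots,L-1\}$, define the following sequences of fields.

- A *block* represents one allowed tuple of one constraint. For each variable $i$ of the constraint, with value $e$ in the tuple, it contains a *read link* $V_i\to A_{\theta(e)+1}$ followed by a *write link* $A_{\theta(e)}\to V_i$.
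- A *slot* lists all blocks of one constraint.
- A *pass* lists one slot for each constraint.
- *Phase $\theta$* consists of $hn+1$ passes followed by a reset.

A *sweep* lists the phases for all $L^{h+1}$ maps $\theta$. The whole input consists of $(h+2)L$ sweeps. Its length $N$ is polynomial in the size of $\varphi$.

A word of $\mathcal C$ *selects* one block in every slot. In a selected block, read links carry $1^{L+1}$ and write links carry $01^L$. All other fields are zero. Call the first field of a write link a *toll*. Every word of $\mathcal C$ is zero on all tolls.

**Property 1.** Each selected block has $k(2L+1)$ ones, and two different selections differ on at least two blocks. A run reaching $A_L$ must cross a write link out of $A_0$. It then reads $L+1$ ones, the first on a toll.

**Property 2.** A checker for $\mathcal C$ remembers whether it has failed, whether the current slot already has a selected block, and whether the current block is selected. The first bit of a block determines the last of these.

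Take the product of this checker, the machine, and a weight counter capped at two. While the checker has not failed, the machine is in $A_0$. While the weight is at most one, the machine is in $A_0$, in transit, or dead. These cases give $O(1)$ product states. In all remaining states only the machine's component varies. The width is therefore $n+O(1)$.

**Property 3.** Let $c$ select according to one satisfying assignment throughout, and let $z\in\mathcal Z$. If the run on $z$ crosses a link of an unselected block, then $d(c,z)\ge L+1$.

Otherwise the run alternates between selected write links and selected read links. Because of the resets, a write into $V_i$ and the next read out of it belong to the same phase $\theta$. Both use the assigned value $e$ of variable $i$. Together they move the run from $A_{\theta(e)}$ to $A_{\theta(e)+1}$. Reaching $A_L$ thus takes $L$ writes, and each contradicts $c$ at a toll.

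**Property 4.** Let $x$ arise from $c\in\mathcal C$ as stated. For $0\le\lambda\le N$ and $0\le e\le h$, consider the binary prefixes of length $\lambda$ that have at most $e$ mismatches with $x$. Let $H_\lambda(e)$ be the largest $s$ such that one of them ends in $A_s$.

The word $x$ is zero on all tolls, so a run on a rung stays there by following $x$. Hence $H_\lambda(e)$ is well defined and nondecreasing in $\lambda$. It is also nondecreasing in $e$. We must show that $H_N(h)=L$.

Suppose not. Then $\sum_eH_\lambda(e)$ always lies between $0$ and $(h+1)(L-1)$. The words $x$ and $c$ agree on at least $(h+1)L$ entire sweeps. During one of these sweeps the sum does not increase, so $H_\lambda$ equals a fixed map $\theta$ throughout it. Consider phase $\theta$ of that sweep.

We claim that the values given to any variable $i$ by successive selected blocks of this phase never increase. Suppose two consecutive such values are $e<e'$. Construct a prefix as follows.

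1. Reach $A_{\theta(e)}$ just before the earlier block's write link for $i$, using at most $e$ mismatches.
2. Cross that link into $V_i$, paying one mismatch at its toll.
3. Follow $x$ until the end of the later block's read link for $i$. All intervening read links out of $V_i$ are unselected, so the run stays in $V_i$ and then crosses this link for free.

This prefix ends in $A_{\theta(e')+1}$ with at most $e+1\le e'$ mismatches. That contradicts $H_\lambda(e')=\theta(e')$ and proves the claim.

Each variable's value therefore drops at most $h$ times in the phase. Among its $hn+1$ passes, one contains no drop. The tuples selected in that pass are consistent and satisfy every constraint, contradicting unsatisfiability. □

The next lemma transfers property 4 to records with missing fields.

**Lemma 4 (Unwritten ones).** *In Lemma 3, suppose $\varphi$ is unsatisfiable. Let $h\le\beta\le L$ and $c\in\mathcal C$, and let $o$ be a record on $N+\beta$ fields with $d(c1^\beta,o)\le\beta$. Suppose $o$ records zero in at least $h$ fields where $c1^\beta$ has a one. Then $d(zs,o)\le\beta$ for some $z\in\mathcal Z$ and $s\in\{0,1\}^\beta$. The supposition on zeros holds whenever $d(0^{N+\beta},o)\le K+\beta-h$.*

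*Proof.* There are between $h$ and $\beta$ such fields. Set them to zero in $c1^\beta$ and write the result as $xs$, with $x$ of length $N$. Then $d(xs,o)\le\beta-h$, and property 4 gives $z\in\mathcal Z$ with $d(z,x)\le h$. The triangle inequality gives the conclusion. The last statement holds because $c1^\beta$ has $K+\beta$ ones. □

## D LOWER-BOUND PROOFS

Every use of Lemma 3 below takes $L=b+1$.

### D.1 A prescribed label

*Proof of the lower bound in Theorem 2(i).* Apply Lemma 3 with the given $h$. Append a *tail* of $b$ fields, so $r=N+b$. Define the worlds as follows.

- Label one: $0^r$, and $c1^b$ for every $c\in\mathcal C$.
- Label zero: the unit vectors, and $zs$ for every $z\in\mathcal Z$ and $s\in\{0,1\}^b$.

These sets are disjoint by property 1. By property 2, they have a joint program of width $n+O(1)$. The center $0^r$ is a world and is ambiguous. If $h=t$, protect $t$ tail fields. Otherwise $h=b-j$, and we protect none.

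If $\varphi$ is satisfiable, take $c$ from property 3. The permitted record $c0^b$ costs $K$ and is compatible with $c1^b$. Its distance is at least $b+1$ from each $zs$ and at least $K-1>b$ from each unit vector. Hence $\rho_1\le K$.

Now let $\varphi$ be unsatisfiable, and let $o$ be permitted with report $\{1\}$. The world $0^r$ cannot be a survivor. Indeed, if some $o_i\ne0$, then the $i$th unit vector is at least as close to $o$ as $0^r$ is, and the record $0^r$ itself is ambiguous. So some $c1^b$ survives.

If $h=t$, the protected fields supply the $h$ zeros required by Lemma 4. If $h=b-j$, these zeros exist whenever $o$ costs at most $K+j$. In either situation, Lemma 4 with $\beta=b$ gives a compatible label-zero world, a contradiction. Thus $\rho_1>K+j$, and $\rho_1=\infty$ when $h=t$.

Additive error $j$ therefore decides $\varphi$. Time $(h+1-\varepsilon)^w(rw)^{O(1)}$ would solve every fixed arity in time $(h+1-\varepsilon)^n$ times a polynomial, contradicting SETH. □

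*Proof of Corollary 1.* Use the algorithms of Theorem 2 with $j=b$. For $h=t\ge1$, the reduction above gives $\rho_1<\infty$ exactly when $\varphi$ is satisfiable. This proves the lower bound on the base, and 3-SAT gives coNP-hardness at $t=1$. A successful record can be checked in polynomial time, which gives membership in coNP. □

### D.2 The polynomial degree

*Proof of the lower bound in Theorem 2(ii).* Split the $n$ variables of a CNF formula into $g=2^b$ groups of size at most $\lceil n/g\rceil$, named by $b$-bit strings. The fields are, in order:

1. a $b$-bit selector;
2. an assignment to the variables;
3. one group name for each clause;
4. a parity bit.

Every word is a world, and the center is $0^r$. A word has label one exactly when its non-selector fields have even weight and every clause naming the selected group is satisfied by a variable of that group. A program stores the selector, that group's values and $O(1)$ further bits. Its width is $O(2^{n/g})$.

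If the formula is satisfiable, write a satisfying assignment, suitable group names and the parity bit, and erase the selector. The report is $\{1\}$.

Conversely, if $\{1\}$ is reachable, Lemma 1 gives a saturated record with that report. The parity condition forces its $b$ missing fields to be the selector. Every clause is then satisfied within the group it names.

So $\rho_1<\infty$ exactly when the formula is satisfiable. Time $w^{g-\varepsilon}r^{O(1)}$ would decide this in time $2^{(1-\varepsilon/g)n}$ times a polynomial. □

### D.3 Either label from an ambiguous center

Let $b\ge2$, and apply Lemma 3 with $h=1$ to a 3-SAT instance $\varphi$. We construct an instance with

$$\rho^*\le K\ \text{ if }\varphi\text{ is satisfiable},\qquad\rho^*\ge K+b-1\ \text{ otherwise}.\tag{2}$$

**Construction.** Start with $N$ main fields and $b-1$ tail fields. Insert a *spare* field after each of them. The main fields and all the spares form the *body*. For $x\in\{0,1\}^N$, let $\hat x$ be the body with $x$ on the main fields and zero on the spares. There are two kinds of worlds.

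- *Parity worlds* have tail $1^{b-1}$ and any body other than the bodies $\hat c$ with $c\in\mathcal C$. Their label is the parity of their weight.
- *Blockers* are built from words $zs$, where $z\in\mathcal Z$, $d(z,\mathcal C)=1$, and $s\in\{0,1\}^{b-1}$ has exactly one zero. Put $zs$ on the main and tail fields, with zero spares. Then move any subset of its ones to their spares. The label is the parity of the number of moved ones.

A blocker has a zero in its tail, so the two kinds are disjoint. By property 1, the word $z$ has weight $K+1$. Every blocker therefore has weight $K+b-1$. The center $0^r$ is ambiguous, because the parity worlds with body weights zero and one are compatible with it.

Since $\mathcal C$ has constant width, its capped distance profiles give a constant-width program for $d(\cdot,\mathcal C)\le\beta$, for any constant $\beta$. To recognize blockers, reject a field–spare pair equal to $11$, and otherwise pass the pair's OR to the programs for $z$ and $s$. A product construction gives joint width $O(n)$.

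**Satisfiable instances.** Take $c$ from property 3. The record with body $\hat c$ and zero tail costs $K$. Its compatible parity worlds have the neighbors of $\hat c$ as their bodies, and these share one label. Merging each field with its spare by OR cannot increase distance, so every blocker is at distance at least $L>b$. The record is definite.

**Unsatisfiable instances.** Suppose $o$ is definite and costs at most $K+b-2$.

First, no blocker is compatible with $o$. A blocker has more ones than $o$ has nonzero symbols, so it has a one where $o$ records zero. Move that one to the other field of its pair. This removes one mismatch, adds at most one, and gives a blocker of the opposite label. A compatible blocker would thus make $o$ ambiguous.

All survivors are therefore parity worlds. Let $o'$ be the body of $o$. Let $\beta\ge1$ be $b$ minus the number of tail fields where $o$ differs from one. The survivors' bodies are the binary words within distance $\beta$ of $o'$, except the omitted bodies $\hat c$. In particular $m(o')\le\beta$.

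If $\beta\ge2$, the words within distance $\beta$ of $o'$ include a two-dimensional subcube. At most one of its corners is omitted, and the rest include both parities. Hence $\beta=1$, and every tail symbol is $0$ or $\mathtt M$.

If $o'$ has a missing field, its two completions have opposite parity, so one must be omitted. If $o'$ is complete, it must itself be omitted, since it has a neighbor that is not. In both cases $o'$ is some $\hat c$ with at most one field erased.

The body thus costs at least $K$. At most $b-2$ tail fields are missing, so some tail field records zero. Let $s$ have its only zero there. Property 4 and the disjointness of $\mathcal C$ and $\mathcal Z$ give $z\in\mathcal Z$ with $d(z,c)=1$. The blocker with body $\hat z$ and tail $s$ is within distance $2+(b-2)=b$ of $o$. This contradiction proves (2).

### D.4 Either label from a center that is a world

Let $b\ge3$ and $\beta=b-2$. Again apply Lemma 3 with $h=1$ to a 3-SAT instance $\varphi$. We construct an instance with

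$$\rho^*\le K+2\ \text{ if }\varphi\text{ is satisfiable},\qquad\rho^*\ge K+2+\beta\ \text{ otherwise}.\tag{3}$$

**Construction.** Use a body of $N+\beta$ fields followed by two *end fields*. A *hole* is the ball of radius $\beta$ around a body $c0^\beta$ with $c\in\mathcal C$. Put

$$\mathcal W=\{\text{bodies in no hole}\}\cup\big(\mathcal Z\times\{0,1\}^\beta\big).$$

Every word with body in $\mathcal W$ is a world, labeled by the parity of its total weight. Every word with body $c1^\beta$, for $c\in\mathcal C$, is a world of label one. These latter bodies lie in holes and outside $\mathcal W$. There are no other worlds.

As in Appendix D.3, the joint width is $O(n)$. Since $K>\beta$, the zero body lies in $\mathcal W$. The center $0^r$ is therefore a world and is ambiguous.

**Satisfiable instances.** Take $c$ from property 3. The record $c0^\beta\mathtt{MM}$ costs $K+2$. Its compatible worlds have bodies in the hole around $c0^\beta$. That hole contains $c1^\beta$ and misses $\mathcal W$, so the report is $\{1\}$.

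**Unsatisfiable instances.** We first show that every definite record $o$ has both end fields missing. Otherwise, erase body fields until the record is saturated. The completions of its body form a subcube $Q$. Its dimension is $b$ if both end fields are recorded, and $b-1$ if one is missing.

The hole centers are more than $2\beta+b$ apart, so $Q$ meets at most one hole. Choose a hole such that $Q$ meets no other, and let $x$ be a corner of $Q$ farthest from its center. The distance from $x$ to that center is at least $\dim Q$.

- If $\dim Q=b$, then $x$ and its neighbors in $Q$ are at distance at least $b-1>\beta$. They lie in $\mathcal W$ and give both labels.
- If $\dim Q=b-1$, then $x\in\mathcal W$. The two values of the missing end field give both labels.

By (1), $o$ is ambiguous in either case. So both end fields are missing.

Let $o'$ be the body of $o$. No body in $\mathcal W$ is within distance $\beta$ of $o'$, since it would give both labels. Hence some $c1^\beta$ is within distance $\beta$ of $o'$. If $o$ costs at most $K+1+\beta$, then $o'$ has at most $K+\beta-1$ nonzero symbols. Lemma 4 then gives a body $zs\in\mathcal W$ within distance $\beta$ of $o'$. This contradiction proves (3).

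### D.5 Thresholds and attainment

*Proof of the lower bounds in Theorem 3.* There is nothing to prove when $\pi=0$. For class (a), apply Appendix D.1 to 3-SAT with $j=b-1$ and $t=0$. For classes (b) and (c), use (2) and (3). In each case, additive error $\pi-1$ decides an $n$-variable formula using an instance of polynomial length and width $O(n)$. This gives both NP-hardness and the bound under ETH. □

*Proof of attainment in Theorem 1.* Use the same three constructions with $N=K=2b+3$, $\mathcal C=\{1^K\}$ and $\mathcal Z=\varnothing$. Properties 1 and 3 hold, so the radii are at most $K$, $K$ and $K+2$, respectively.

Now consider a successful record costing less than $K+b$, $K+b-1$ or $K+b$, respectively. Before invoking property 4, each argument above shows that this record has a recorded zero where a survivor has a one. A saturated record has no such mismatch. The saturated optima are therefore at least $K+b$, $K+b-1$ and $K+b$.

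Together with the bounds of Appendix A, this shows that the radii equal $K$, $K$ and $K+2$, and that the prices are exactly $b$, $b-1$ and $b-2$. □
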